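\documentclass[11pt]{article}
\usepackage[hmargin=1.25in,vmargin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{hyp}[defi]{Assumption}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\oF}{\overline{F}}
\newcommand{\hG}{\widehat{\Gamma}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sym}{sym}

\title{Optimal Feature Learning for\\ Value-at-Risk and Expected Shortfall\\ by Multi-$\alpha$ Gradient Descent}
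\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show why, and by how much, training on many confidence levels helps to learn a conditional value-at-risk (VaR) and expected shortfall (ES) at a single extreme level $\alpha$. The loss depends on $d$ covariates through a few unknown linear factors, in an arbitrary way. For Gaussian covariates, projected gradient descent on the multi-$\alpha$ pinball loss of a kernel network recovers all the factors from $d^{\max(1,k_\star/2)}$ samples, up to logarithms, where $k_\star$ is the generative leap exponent of the model. This matches the known low-degree lower bound for every model. Our bound is non-asymptotic, needs no moment of the loss, extends to all covariates with an independent Gaussian component, and is sharp for factors that act only on rare events. Under tail regularity, VaR and ES then cost an additional $O(1/(1-\alpha))$ samples, whatever the dimension. By contrast, single-level learning multiplies the two costs. In Pareto models that the multi-$\alpha$ scheme learns from about $d+1/(1-\alpha)$ samples, any estimator based on the losses truncated around the target VaR needs $d/(1-\alpha)$ samples, and any efficient statistical query algorithm needs about $d^{k/2}/(1-\alpha)$, with $k$ as large as desired.
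\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
Simulating future margin or capital requires the conditional value-at-risk (VaR) and expected shortfall (ES) of a loss $Y$ given a scenario $X\in\R^d$, with $d$ large and a confidence level $\alpha$ close to one. \citet{BCGNS} learn these functions by neural network regression. Their experiments show that training on a whole range of levels (multi-$\alpha$ learning) can estimate the VaR at $\alpha=99.9\%$ better than training on that level alone (single-$\alpha$ learning). They also show that the hidden layers trained for the VaR can be frozen and reused for the ES. Auxiliary quantile levels have been found useful in other fields too \citep{RP,NM}. The error bounds of \citet{BCGNS} explain neither observation. They concern global minimizers, and the multi-$\alpha$ bound is essentially the single-$\alpha$ bound at the worst level. The sharper rates of \citet{YTWZ} also concern global minimizers at a given level.

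Both observations suggest that the additional levels serve to find the hidden features. We study this in the multi-index model, where the conditional law of $Y$ depends on $X$ only through its projection on an unknown subspace $U$ of risk factors.

\paragraph{Our contributions in relation to the literature.}
We analyze projected mini-batch gradient descent, with a constant step size, on the multi-$\alpha$ pinball loss of a network with a trainable first layer and a kernel hidden layer.

Our main result, Theorem \ref{t:main}, gives an explicit sample size from which this scheme recovers $U$. For Gaussian covariates and any fixed link between the factors and the loss, it is $d^{\max(1,k_\star/2)}$ up to logarithms (Theorem \ref{t:leap}). Here $k_\star$ is the generative leap exponent of \citet{DLB}, which extends the generative exponent of \citet{DPLB}. \citet{DLB} prove that low-degree polynomial methods cannot improve on the exponent $k_\star/2$. They attain it, for Gaussian covariates, by a spectral method that extracts $U$ in successive stages; see also \citet{DIKR}. Our scheme has no stages, and its step size depends neither on $k_\star$ nor on the strength of the signal. The bound is polynomial in the number of factors, and it allows dependent and heavy-tailed covariates.

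For gradient methods, one-pass descent on the square loss is governed by other exponents, which can be much larger \citep{BGJ,ABM}. The optimal exponent has been reached for a single factor, by reusing batches when the link is polynomial \citep{LOSW} and by transforming labels and perturbing weights in general \citep{CWLYW}. \citet{ZWFL} obtain a nearly linear sample size for several factors, under a nondegeneracy condition. \citet{BBP} treat general links, for the population gradient flow. We are not aware of an earlier gradient scheme that reaches the optimal exponent for every multi-index model.

We then separate multi-$\alpha$ from single-$\alpha$ learning. With many levels, the cost of the dimension and the cost $1/(1-\alpha)$ of the level add up (Corollary \ref{c:add}). The single-$\alpha$ estimator of \citet{BCGNS} uses the losses only after truncation to a tube around the target VaR. For any procedure of this kind, we show that the two costs can multiply, and that the power of $d$ can be arbitrarily large for efficient statistical query algorithms even though $k_\star=1$ (Theorem \ref{t:single}). Finally, if a factor acts only on a tail event of probability $\pi$, the multi-$\alpha$ scheme pays a factor $1/\pi$, which is optimal (Theorem \ref{t:rare}).

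Several ingredients are borrowed. Thresholding the response to find factors goes back to \citet{Li}; see \citet{KX} for composite quantiles and \citet{APSZ} for extremes. \citet{JMS} showed that the gradients of non-quadratic losses give access to label transformations. The score tensors come from \citet{JSA}. Learning the metric of a kernel appears in \citet{HJPS}, \citet{FBJ} and \citet{RBPB}. In the Gaussian case, our first gradient is essentially a weighted sum of the U-statistics of \citet{DLB}, and tracking the compression of the weights to $U$ follows \citet{BBP}. The statistical query argument is that of \citet{FGRVX} and \citet{DKS}. The new point is that, when the spectrum of the first layer is kept in $[d^{-1/2},1]$, the noisy iteration dominates a monotone deterministic one. This needs only second moment estimates, and a single determinant then controls the progress on all factors.

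Our network is not the Softplus network trained by Adam in \citet{BCGNS}. Its hidden units use the law of $X$, which is known in a simulation, and its readout is small and is reset in each round. Our lower bounds do not cover single-$\alpha$ training runs whose predictions sweep through the bulk of the distribution, since these visit other levels.

\paragraph{Outline of the paper.}
Section \ref{s:algo} defines the model and the algorithm, whose convergence is studied in Section \ref{s:conv}. Section \ref{s:vares} deduces guarantees for extreme VaR and ES. Section \ref{s:toy} contains the lower bounds. Section \ref{s:facts} collects classical facts, and the proofs are in Section \ref{s:proofs}.

\section{A Multi-$\alpha$ Learning Algorithm}\label{s:algo}

We write $|\cdot|$ for the Euclidean (Frobenius) norm of a vector, matrix or tensor, $\|\cdot\|$ for the operator norm, $\preceq$ for the order of symmetric matrices, and $P_S$ for the orthogonal projection on a subspace $S$. Scalar functions act on symmetric matrices through their eigenvalues. The data are i.i.d.\ copies of a pair $(X,Y)$ in $\R^d\times\R$, and $\oF(y|x)=\PP[Y>y\,|\,X=x]$.

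\begin{hyp}\label{h:model}
\textbf{(i)} $X=X^0+G$, where $G\sim\mathcal N(0,I_d)$ is independent of the random vector $X^0$.
\textbf{(ii)} There is a subspace $U\subseteq\R^d$ of dimension $r\ge1$ such that $\oF(y|x)=\oF(y|P_Ux)$ for all $x$ and $y$.
\end{hyp}

The law of $X^0$ is arbitrary, and $X^0=0$ is the Gaussian case. After a linear change of variables, (i) holds for the Euler scheme of a diffusion with constant nondegenerate volatility and any drift.

Let $h_j$ be the normalized Hermite tensor of order $j$, as per \eqref{e:herm}. We define the symmetric tensors
\[
H_j(x)=\E[h_j(G)\,|\,X=x],\qquad M_j(y)=\E[\ind_{Y>y}H_j(X)].
\]

\begin{lem}\label{l:score}
Under Assumption \ref{h:model}, let $j\ge1$.
{\rm\textbf{(i)}} We have $\E[H_j(X)]=0$, and $\|\langle H_j(X),z\rangle\|_{L^p}\le(p-1)^{j/2}|z|$ for every tensor $z$ and $p\ge2$.
{\rm\textbf{(ii)}} For all $y\in\R$ and $v\in\R^d$, we have $M_j(y)\in U^{\otimes j}$ and
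\begin{equation}\label{e:shift}
\E[\oF(y|X+v)]=\sum_{l\ge0}\langle M_l(y),v^{\otimes l}\rangle/\sqrt{l!}.
\end{equation}
\end{lem}
\begin{proof} See Section \ref{p:score}. \end{proof}

\subsection{The Loss and the Network}

The pinball loss and the version of its derivative that we use are
\[
\phi(\alpha,y,u)=(1-\alpha)^{-1}(y-u)^++u,\qquad \partial_u\phi(\alpha,y,u)=1-(1-\alpha)^{-1}\ind_{y>u}.
\]
The multi-$\alpha$ loss of a predictor $f$ at $(x,y)$ is $\int_\cI\phi(\alpha,y,f(\alpha,x))\,d\alpha$, where $\cI=(0,\oa]$ and $\oa<1$. Training starts from a baseline $b(\alpha)$ that does not depend on $x$.

\begin{hyp}\label{h:base}
For some $\beta\ge1$, the function $b:\cI\to\R$ satisfies $\PP[Y>b(\alpha)]\le\beta(1-\alpha)$ and $b(\alpha')-b(\alpha)\ge(\alpha'-\alpha)/\beta$ for all $\alpha\le\alpha'$ in $\cI$.
\end{hyp}

The natural baseline is a rough approximation of the unconditional VaR of $Y$. The logit function $b(\alpha)=\log\frac{\alpha}{1-\alpha}$ is always admissible, with $\beta=(1-\oa)^{-1}$.

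\begin{defi}
Given a degree $D\ge1$, an output scale $\gamma>0$, centers $c_1,\dots,c_m\in\R^d$, readout weights $\omega_1,\dots,\omega_m:\cI\to\R$ and a symmetric $d\times d$ first layer $A$, the network is
\[
f_A(\alpha,x)=b(\alpha)+\frac\gamma m\sum_{l=1}^m\omega_l(\alpha)\,\kappa_A(c_l,x),\qquad
\kappa_A(c,x)=\sum_{j=1}^D\big\langle H_j(c),A^{\otimes j}H_j(x)\big\rangle .
\]
\end{defi}

In the Gaussian case, $\kappa_A(c,x)$ is a polynomial in $Ax$. By Mehler's formula, for $\|A\|<1$ it is the centered expansion to order $D$ of the radial basis unit given by the ratio of the $\mathcal N(Ax,I-A^2)$ and $\mathcal N(0,I)$ densities at $c$.

\subsection{The Training Scheme}

Let $\lambda=d^{-1/2}$, and let $\Pi(B)=\lambda\vee B\wedge1$ be the Euclidean projection of a symmetric matrix $B$ on the convex set $\{A:\lambda I\preceq A\preceq I\}$.

\begin{algo}\label{a:main}
The inputs are a batch size $m$, a number of rounds $T$, a learning rate $\eta>0$ and a weight decay factor $\theta\in[0,1]$. Set $A_0=\lambda I$. For $t=0,\dots,T-1$, draw two fresh batches $(X_l,Y_l)_{l\le m}$ and $(X'_i,Y'_i)_{i\le m}$, and do the following.
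\begin{enumerate}
\item \emph{Readout step.} Set $c_l=X_l$ and $\omega_l(\alpha)=-\partial_u\phi(\alpha,Y_l,b(\alpha))$.
\item \emph{First layer step.} Set $A_{t+1}=\Pi(\theta A_t+\eta\hG_t)$, where
\[
\hG_t=-\frac1{\gamma m}\sum_{i=1}^m\int_\cI\partial_u\phi\big(\alpha,Y'_i,f_{A_t}(\alpha,X'_i)\big)\,\nabla_Af_{A_t}(\alpha,X'_i)\,d\alpha
\]
and $\nabla_A$ is the gradient in the space of symmetric matrices.
\end{enumerate}
Return the span $\hU$ of the eigenvectors of $\eta\hG_{T-1}$ with eigenvalue at least $1$.
\end{algo}

Both steps are gradient steps on the multi-$\alpha$ loss. The first has size $\gamma$, starts from $b$, and is taken in the reproducing kernel Hilbert space of $\kappa_{A_t}$. The second has size $\eta/\gamma$. There is no weight decay when $\theta=1$. When $\theta=0$, $\hU$ is the eigenspace of $A_T$ for the eigenvalue $1$. The total sample size is $n=2mT$.

\begin{rem}
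Suppose that the simulation records $G$, and that $Y$ is independent of $G$ given $X$. Then $H_j(X)$ can be replaced by $h_j(G)$ at each data point, and nothing needs to be known about the law of $X^0$. Lemma \ref{l:score} still holds with the same $M_j$, and the proofs use no other property of $H_j$.
\end{rem}

\section{Convergence Analysis}\label{s:conv}

\subsection{The Signal Carried by the Levels}

Let $C_j(\alpha)=(1-\alpha)^{-1}M_j(b(\alpha))$. If $\PP[Y>b(\alpha)]=1-\alpha$, this is the mean of $H_j(X)$ over the scenarios where the loss exceeds its unconditional VaR. For a tensor $z$ of order $j$, let $[z]$ be its unfolding as a $d\times d^{j-1}$ matrix. As $\gamma\to0$, the conditional mean of $\hG_t$ tends to $\Gamma(A_t)$, where
\begin{equation}\label{e:Gamma}
\Gamma(A)=\sum_{j=1}^Dj\int_\cI[C_j(\alpha)]\,A^{\otimes(j-1)}\,[C_j(\alpha)]^\top d\alpha .
\end{equation}

\begin{defi}\label{d:signal}
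For a subspace $S\subsetneq U$, let $S'=U\cap S^\perp$, and let $P_{S,i}$ act on tensors of order $j\ge i$ as $P_{S'}^{\otimes i}\otimes P_S^{\otimes(j-i)}$. We set
\[
\mu_i(S)=\sum_{j=i}^D\int_\cI|P_{S,i}\,C_j(\alpha)|^2d\alpha,\qquad
N_\star=\sup_{S\subsetneq U}\ \min_{1\le i\le D}\ \frac{d^{\max(1,i/2)}}{\mu_i(S)},
\]
and we denote by $\underline\mu$ the smallest eigenvalue of $\Gamma(I)$ on $U$.
\end{defi}

Thus $\mu_i(S)$ is the signal of order $i$ on the missing factors once those in $S$ are known. The case $S=\{0\}$ is included.

\subsection{A Priori Error Bound for the Risk Factors}

\begin{theorem}\label{t:main}
Under Assumptions \ref{h:model} and \ref{h:base}, let $\delta\in(0,1)$, $T\ge r\log_2(8d)$ and
\[
\Lambda=\frac\beta\delta\Big(7T\log\frac e{1-\oa}\Big)^{3D},\qquad
\eta=\frac m{\Lambda d},\qquad
0<\gamma\le\frac{(1-\oa)^3}{2\beta D^3d^{2D}m}.
\]
If $m\ge40^Dr\Lambda N_\star$, then, with probability at least $1-\delta$, the output of Algorithm \ref{a:main} has dimension $r$ and satisfies
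\[
\|P_{\hU}-P_U\|^2\le\frac{20^D\Lambda\,d}{m\,\underline\mu}\le\frac{20^D\Lambda N_\star}{m}.
\]
\end{theorem}
\begin{proof} See Section \ref{p:main}. \end{proof}

\paragraph{The role of the floor $d^{-1/2}$.}
At $A=\lambda I$, a factor that first appears at order $i\ge2$ contributes about $\lambda^{i-1}\mu_i$ to $\Gamma(A)$. Its weight therefore grows as soon as $\eta\lambda^{i-2}\mu_i$ is large. Outside $U$, the noise of order $j$ in $\hG_t$ has Frobenius norm about $|A|^{j-1}d/m$. With $\lambda=d^{-1/2}$ we have $|A|=1$, so all orders produce the same noise and $\eta$ can be close to $m/d$. This gives $m\approx d^{i/2}/\mu_i$ for all $i$ at once.

\subsection{The Optimal Exponent}

We now fix the law of $(Z,Y)$, where $Z\in\R^r$ is the vector of coordinates of $P_UX$ in an orthonormal basis of $U$, and we let $d$ grow. We call $U$ minimal if there is no $S\subsetneq U$ such that $Y$ and $X$ are independent given $P_SX$. Let
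\[
k(S)=\inf\{i\ge1:\ P_{S,i}M_j(y)\ne0\text{ for some }j\ge i,\ y\in\R\},\qquad k_\star=\sup_{S\subsetneq U}k(S).
\]
By \eqref{e:shift}, the coordinates of the $M_j$ in $U$, and hence $k_\star$, depend only on the law of $(Z,Y)$.

\begin{theorem}\label{t:leap}
Under Assumption \ref{h:model}, suppose that $U$ is minimal and that the characteristic function of $Z$ has no zero. Let $b$ be the logit function.

{\rm\textbf{(i)}} We have $k_\star<\infty$. For all $D$ large enough and all $\oa$ close enough to $1$, depending only on the law of $(Z,Y)$, we have $N_\star=O(d^{\max(1,k_\star/2)})$. Hence Algorithm \ref{a:main} recovers $U$, with any fixed accuracy and confidence, from
\[
n=O\big(d^{\max(1,k_\star/2)}(\log d)^{3D+1}\big)\quad\text{samples.}
\]

{\rm\textbf{(ii)}} If $X\sim\mathcal N(0,I_d)$, then $k_\star$ is the generative leap exponent of \citet{DLB}.
\end{theorem}
\begin{proof} See Section \ref{p:leap}. \end{proof}

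For Gaussian covariates, the condition on $Z$ is automatic and a minimal $U$ always exists. The theorem then covers every model in which $Y$ depends on $X$, and its exponent is that of the lower bounds of \citet{DLB}.

\section{Learning VaR and ES at Extreme Levels}\label{s:vares}

Fix a target level $\alpha\in[1/2,1)$, which may be far above $\oa$. The conditional VaR and ES are
\[
q(x)=\min\{y:\oF(y|x)\le1-\alpha\},\qquad s(x)=q(x)+(1-\alpha)^{-1}\E[(Y-q(x))^+|X=x].
\]
We measure the error on $q$ by a relative version of the distance in $p$-values of \citet[Section 3.5]{BCGNS}.

\begin{defi}
A function $f$ is an $\eps$-accurate VaR, and a function $g$ is an $\eps$-accurate ES, if respectively
\[
\PP\Big[\Big|\frac{\oF(f(X)|X)}{1-\alpha}-1\Big|>\eps\Big]\le\eps,\qquad
\PP\Big[\Big|\frac{g(X)}{s(X)}-1\Big|>\eps\Big]\le\eps .
\]
\end{defi}

\begin{hyp}\label{h:tail}
For some $L\ge1$ and $\nu>2$:
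\textbf{(i)} $\E[XX^\top]\preceq LI$;
\textbf{(ii)} $\oF(\cdot|x)$ is continuous, and $|\oF(y|x')-\oF(y|x)|\le L|P_U(x'-x)|\,\oF(y|x)$ for all $x,x',y$;
\textbf{(iii)} $q(x)>0$ and $\oF(tq(x)|x)\le Lt^{-\nu}(1-\alpha)$ for all $x$ and $t\ge1$.
\end{hyp}

For example, (ii) and (iii) hold uniformly in $\alpha$ close to $1$ if $Y$ given $X$ is Student-$t$ with $\nu>2$ degrees of freedom, with a location and a log-scale that are bounded Lipschitz functions of $P_UX$.

We freeze $\hU$ and apply the two-step scheme of \citet{BCGNS} with piecewise constant hypotheses.

\begin{algo}\label{a:head}
Partition $\hU$ into cubes of diameter $\Delta$ and draw $n'$ fresh data points. Given $x$, keep the $Y_i$ for which $P_{\hU}X_i$ is in the cube of $P_{\hU}x$. Let $\widehat q(x)$ be their empirical left $\alpha$-quantile, and let $\widehat s(x)$ be the average of the $\phi(\alpha,Y_i,\widehat q(x)^+)$. If no point is kept, set $\widehat q(x)=\widehat s(x)=0$.
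\end{algo}

\begin{theorem}\label{t:head}
Under Assumption \ref{h:tail}, let $\eps,\delta\in(0,1)$. There are $\Delta>0$ and $C<\infty$, depending only on $(r,L,\nu,\eps,\delta)$, with the following property. If $\dim\hU=r$, $\|P_{\hU}-P_U\|\le\Delta$ and $n'\ge C/(1-\alpha)$, then $\widehat q$ and $\widehat s$ are $\eps$-accurate with probability at least $1-\delta$.
\end{theorem}
\begin{proof} See Section \ref{p:head}. \end{proof}

The accuracy required on $U$ does not depend on $\alpha$. Combining Theorems \ref{t:leap} and \ref{t:head} therefore gives the following.

\begin{cor}\label{c:add}
In the setup of Theorem \ref{t:leap} and under Assumption \ref{h:tail}, for fixed $\eps$ and $\delta$, Algorithms \ref{a:main} and \ref{a:head} produce an $\eps$-accurate VaR and ES with probability at least $1-\delta$ from
\[
O\Big(d^{\max(1,k_\star/2)}(\log d)^{3D+1}+\frac1{1-\alpha}\Big)
\]
samples. The constant depends on $\alpha$ only through $L$ and $\nu$.
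\end{cor}

\section{Single-$\alpha$ Versus Multi-$\alpha$ in a Pareto Toy Model}\label{s:toy}

Fix an integer $k\ge2$. Let $\zeta$ be the $k$th derivative of a nonzero, nonnegative, smooth function supported in $[1,2]$, divided by the standard Gaussian density and scaled so that $\max|\zeta|=1/2$. By integration by parts, the Hermite coefficients $\zeta_j$ of $\zeta$ vanish for $j<k$, and $\zeta_k\ne0$. For a unit vector $u$, we consider
\begin{equation}\label{e:toy}
X\sim\mathcal N(0,I_d),\qquad Y=\big(1+\zeta(u^\top X)\big)^{1/3}\xi,\qquad \PP[\xi>y]=y^{-3}\ \ (y\ge1),
\end{equation}
with $\xi$ independent of $X$. For $\pi\in(0,1/2]$, we set $a=\pi^{-1/3}$, so that $\PP[Y>a]=\pi$.

\subsection{The Cost of a Single Level}

If $\alpha\ge7/8$ and $\pi=4(1-\alpha)$, then $a<q(x)$ for all $x$, so $a$ is an admissible lower end for the tube of \citet[Section 2.1]{BCGNS}. Their single-$\alpha$ estimator is then a function of the pairs $(X_i,Y_i\vee a)$, for any hypothesis space. The same is true of any procedure that evaluates the pinball loss and its gradient only at predictions of at least $a$.

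We use the statistical query model of \citet{FGRVX}. An algorithm with sample parameter $n$ adaptively submits $[0,1]$ valued functions of one data point. For a function with mean $p$, it receives an arbitrary number within $\max(1/n,\sqrt{p(1-p)/n})$ of $p$.

\begin{theorem}\label{t:single}
Consider the model \eqref{e:toy}.

{\rm\textbf{(i)}} We have $k_\star=1$, and Corollary \ref{c:add} holds with $O(d\log^4d+(1-\alpha)^{-1})$ samples, uniformly in $\alpha\in[1/2,1)$.

There are $\eps,c>0$ and $d_0$, depending only on $k$, such that the following holds for $d\ge d_0$, $\alpha\in[1/2,1)$ and $\pi\in(0,1/2]$. Suppose that a procedure has access only to $(X,Y\vee a)$ and that, for every $u$, it returns an $\eps$-accurate VaR with probability at least $1/2$.

{\rm\textbf{(ii)}} If it uses $n$ samples, then $n\ge c\,d/\pi$.

{\rm\textbf{(iii)}} If it is a statistical query algorithm making at most $\exp(c\log^2d)$ queries, then its sample parameter satisfies $n\ge d^{k/2}/(4\pi\log^kd)$.
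\end{theorem}
\begin{proof} See Section \ref{p:single}. \end{proof}

With $\pi=4(1-\alpha)$, these are the bounds announced in the abstract. The reason for (iii) is that, in the tail, $\oF(y|x)$ is affine in $\zeta(u^\top x)$, which has no correlation with polynomials of degree less than $k$. At lower levels the dependence is nonlinear, and this exposes $u$ at order one.

\subsection{Factors That Act Only in the Tail}

Let $\widetilde Y=Y$ if $Y>a$. Otherwise, let $\widetilde Y$ be an independent copy of $\xi$ conditioned on $\xi\le a$. The levels below $1-\pi$ now carry no additional information on $u$.

\begin{theorem}\label{t:rare}
Consider the model $(X,\widetilde Y)$ at a level $\alpha\ge1-\pi/4$.

{\rm\textbf{(i)}} The bounds of Theorem \ref{t:single}(ii)--(iii) hold for procedures with full access to the data.

{\rm\textbf{(ii)}} Assumption \ref{h:base} holds with $b(\alpha')=(1-\alpha')^{-1/3}$ and $\beta=3$, and Assumption \ref{h:tail} holds with constants depending only on $k$. If $D\ge k$ and $1-\oa\le\pi/2$, then $N_\star\le2\zeta_k^{-2}d^{k/2}/\pi$.
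\end{theorem}
\begin{proof} See Section \ref{p:rare}. \end{proof}

Thus Theorem \ref{t:main} matches the statistical query bound in $d$ and $\pi$ jointly, up to logarithms. The choice $\oa=1-1/m$ achieves this without knowledge of $\pi$.

\section*{Conclusion}

In factor models, auxiliary confidence levels help an extreme level in two ways. They let the whole sample contribute to finding the factors, which turns the product of the costs $d$ and $1/(1-\alpha)$ into their sum. They also supply all the threshold transformations of the loss, which lets gradient descent reach the optimal power of $d$. Whether joint training of a standard multilayer network achieves the same exponent remains open.

\appendix
\section{Classical Facts}\label{s:facts}

\paragraph{Hermite tensors.}
The symmetric tensors $h_j(z)$ are defined by
\begin{equation}\label{e:herm}
e^{v^\top z-|v|^2/2}=\sum_{j\ge0}\langle h_j(z),v^{\otimes j}\rangle/\sqrt{j!},
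\end{equation}
and the series converges in $L^2$ for $z=G$. For $j\ge1$ and any tensor $z$ of order $j$, the variable $\langle h_j(G),z\rangle$ is a centered element of the $j$th Wiener chaos, with $L^2$ norm at most $|z|$. By hypercontractivity \citep[Theorem 5.10]{Janson}, its $L^p$ norm is at most $(p-1)^{j/2}|z|$ for $p\ge2$. For unit vectors $u$ and $v$,
\begin{equation}\label{e:corr}
\E[\zeta(u^\top G)\zeta(v^\top G)]=\sum_j\zeta_j^2(u^\top v)^j .
\end{equation}

\paragraph{Matrices.}
Let $\varphi(t)=t/(1+t)$. For $M\succeq0$,
\begin{equation}\label{e:var}
u^\top\varphi(M)u=\min_w\big(|u-w|^2+w^\top Mw\big).
\end{equation}
Hence $\varphi$ is nondecreasing for $\preceq$ on nonnegative matrices. So is $M\mapsto M^{\otimes j}$.

\paragraph{Wiener's theorem.}
If the Fourier transform of a function in $L^1(\R^r)$ has no zero, then its translates span a dense subspace of $L^1(\R^r)$ \citep[Chapter 9]{Rudin}.

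\paragraph{Packings.}
Two independent uniform unit vectors satisfy $|u^\top v|>\rho$ with probability at most $2e^{-d\rho^2/2}$. By a union bound, there is a set $\cV_\rho$ of $\lfloor e^{d\rho^2/4}\rfloor$ unit vectors with $|u^\top v|\le\rho$ for all $u\ne v$.

\section{Proofs of Main Results}\label{s:proofs}

\subsection{Proof of Lemma \ref{l:score}}\label{p:score}

Part (i) follows from Section \ref{s:facts} and the conditional Jensen inequality. Shifting $G$ gives $\E[\oF(y|X+v)]=\E[\oF(y|X)e^{v^\top G-|v|^2/2}]$. Inserting \eqref{e:herm} and conditioning on $X$ yields \eqref{e:shift}. The left-hand side of \eqref{e:shift} is unchanged when $v$ is replaced by $P_Uv$, so the same is true of each homogeneous term. As $M_j(y)$ is symmetric, $M_j(y)=P_U^{\otimes j}M_j(y)$. \qed

\subsection{Proof of Theorem \ref{t:main}}\label{p:main}

We write $P=P_U$, and $A^U$ for $PAP$ seen as an operator on $U$. By Lemma \ref{l:score}(ii), $\Gamma(A)=P\Gamma(A)P$ depends only on $A^U$, so we may also view $\Gamma$ as a map on symmetric operators on $U$. By \eqref{e:Gamma},
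\begin{equation}\label{e:mono}
K'\succeq cK,\quad K\succeq0,\quad 0<c\le1\quad\Longrightarrow\quad\Gamma(K')\succeq c^{D-1}\Gamma(K)\succeq0 .
\end{equation}
For a unit vector $v\in U$ and $S=U\cap v^\perp$, we have $v^\top\Gamma(I)v\ge\mu_i(S)$ for every $i$. Together with the assumption on $m$, this gives
\begin{equation}\label{e:eta}
\underline\mu\ge d/N_\star>0,\qquad \eta d\ge40^DrN_\star .
\end{equation}
In particular, the second inequality of the theorem holds.

We first bound the noise in one round. Set
\[
\tau=\log\frac e{1-\oa},\qquad V=2\beta(2\tau)^{D+1},\qquad \sigma=D^2(2T^{3/2})^{D-1}V/m .
\]

\begin{lem}\label{l:noise}
Let $\hG$ be computed as in Algorithm \ref{a:main} at a deterministic $A$ with $\lambda I\preceq A\preceq I$ and $|A|\le2T^{3/2}$, and let $\Gamma=\Gamma(A)$. Then
\begin{equation}\label{e:dec}
\hG=\Gamma+W\Gamma^{1/2}+\Gamma^{1/2}W^\top+N,
\end{equation}
where $W=WP$ and $N$ is symmetric. With probability at least $1-\delta/T$,
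\begin{equation}\label{e:good}
\eta\big(|N|+|W|^2\big)\le1/8,\qquad \eta\big(|PNP|+2|PW|^2\big)\le\lambda/2 .
\end{equation}
\end{lem}

\begin{proof}
Let $\ell(\alpha,y)=-\partial_u\phi(\alpha,y,b(\alpha))$, so that $C_j(\alpha)=\E[\ell(\alpha,Y)H_j(X)]$. Write $C_j+E_j$ and $C_j+E'_j$ for the averages of $\ell(\alpha,Y)H_j(X)$ over the two batches. For two families $z=(z_j(\alpha))$ and $z'$ of tensors, let
\[
\cB(z,z')=\sum_{j=1}^Dj\int_\cI[z_j]A^{\otimes(j-1)}[z'_j]^\top d\alpha,
\]
and let $\sym B=(B+B^\top)/2$.

\emph{Linearization.} If we replace $f_A(\alpha,X'_i)$ by $b(\alpha)$ inside $\partial_u\phi$, then $\hG$ becomes $\hG^0=\sym\cB(C+E,C+E')$. Let $\overline p=1-\oa$ and $\Xi_i=m^{-1}\sum_{l}\sum_{j}|H_j(X_l)||H_j(X'_i)|$. As $|\ell|\le1/\overline p$ and $\|A\|\le1$,
\[
|f_A(\alpha,X'_i)-b(\alpha)|\le\gamma\Xi_i/\overline p,\qquad |\nabla_Af_A(\alpha,X'_i)|\le\gamma D\Xi_i/\overline p .
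\]
The replacement changes $\partial_u\phi$ by at most $1/\overline p$, and only when $|Y'_i-b(\alpha)|\le\gamma\Xi_i/\overline p$. By Assumption \ref{h:base}, these $\alpha$ form a set of measure at most $2\beta\gamma\Xi_i/\overline p$. Since $\E|H_j(X)|^2\le d^j$, we have $\E[\Xi_i^2]\le D^2d^{2D}$. Hence
\begin{equation}\label{e:lin}
\E|\hG-\hG^0|\le2\beta\gamma D^3d^{2D}/\overline p^{\,3}\le1/m\le\sigma .
\end{equation}

\emph{Variance at one level.} Let $|z|=1$ and $j\le D$. H\"older's inequality, Lemma \ref{l:score}(i) and $(1-\alpha)^{-1/\tau}\le e$ give
\[
\E\big[\ind_{Y>b(\alpha)}\langle H_j(X),z\rangle^2\big]\le(\beta(1-\alpha))^{1-1/\tau}(2\tau)^D\le e\beta(1-\alpha)(2\tau)^D .
\]
As $\ell(\alpha,y)^2\le1+(1-\alpha)^{-2}\ind_{y>b(\alpha)}$, the centered tensors $E_j(\alpha)$ and $E'_j(\alpha)$ have covariance at most $v(\alpha)I/m$, where $v(\alpha)=4\beta(2\tau)^D/(1-\alpha)$. Note that $\int_\cI v\le V$.

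\emph{Linear terms.} By \eqref{e:mono} and \eqref{e:eta}, $\Gamma$ is invertible on $U$. Let $\Gamma^{-1/2}$ be its inverse square root there, extended by zero. Then \eqref{e:dec} holds with
\[
W=\tfrac12\cB(E+E',C)\,\Gamma^{-1/2},\qquad N=\sym\cB(E,E')+\hG-\hG^0 .
\]
Take unit vectors $u\in\R^d$ and $w\in U$, and set $z_j=jA^{\otimes(j-1)}[C_j]^\top\Gamma^{-1/2}w$. As $A^2\preceq A$, we have $\sum_j\int|z_j|^2\le D$. Moreover $u^\top\cB(E,C)\Gamma^{-1/2}w=\sum_j\int\langle E_j,u\otimes z_j\rangle$. By the Minkowski and Cauchy--Schwarz inequalities, the $L^2$ norm of this variable is at most
\[
\sum_j\int_\cI(v/m)^{1/2}|z_j|\,d\alpha\le D(V/m)^{1/2}\le\sigma^{1/2}.
\]
The same bound holds for $E'$. Summing over orthonormal bases gives $\E|W|^2\le dr\sigma$ and $\E|PW|^2\le r^2\sigma$.

\emph{Bilinear term.} If $e$ and $e'$ are independent centered vectors with covariance at most $cI$, then $\E(e^\top Be')^2\le c^2|B|^2$. For unit vectors $u,w\in\R^d$, we apply this to $e=[E_j]^\top u$, $e'=[E'_j]^\top w$ and $B=A^{\otimes(j-1)}$. By Minkowski's inequality,
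\[
\|u^\top\cB(E,E')w\|_{L^2}\le\sum_jj|A|^{j-1}V/m\le\sigma .
\]
With \eqref{e:lin}, this gives $\E|N|\le(d+1)\sigma$ and $\E|PNP|\le(r+1)\sigma$.

By Markov's inequality and $r\le T$, \eqref{e:good} fails with probability at most
\[
8\eta\sigma(d+1+dr)+2\sqrt d\,\eta\sigma(r+1+2r^2)\le32T^2d\eta\sigma
=\frac{64D^24^D\beta\,T^{(3D+1)/2}\tau^{D+1}}\Lambda .
\]
This is at most $\delta/T$, because $64D^24^D\le7^{3D}$.
\end{proof}

The block of $\eta\hG$ that couples $U$ and $U^\perp$ can be much larger than the signal of a weak factor. The next lemma shows that the projection $\Pi$ nevertheless preserves this signal.

\begin{lem}\label{l:clip}
Let $B$ be symmetric, with $B\succeq-I$ and $z^\top Bz\le2|z|^2$ for $z\in U^\perp$. For every $u\in U$, there is $w\in U$ with $|w|\le|u|$ and
$|u-w|^2+w^\top Bw\le4\,u^\top\Pi(B)u$.
\end{lem}

\begin{proof}
Write $B=B^+-B^-$ and $u=e+v$, where $e$ is the component of $u$ on the eigenvalues of $B$ larger than $1$. Then
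\[
u^\top\Pi(B)u\ge|e|^2+v^\top B^+v,\qquad |B^+v|^2\le v^\top B^+v .
\]
Let $w=Pv$ and $z=(I-P)e$. Then $|w|\le|u|$, $w=v+z$ and $u-w=Pe$. We have
\[
2z^\top B^+v\le|z|^2+v^\top B^+v,\qquad -v^\top B^-v-2z^\top B^-v\le z^\top B^-z\le|z|^2 .
\]
Hence $w^\top Bw=v^\top Bv+2z^\top Bv+z^\top Bz\le2v^\top B^+v+4|z|^2$. We conclude by $|Pe|^2+|z|^2=|e|^2$.
\end{proof}

\begin{lem}\label{l:step}
In the setup of Lemma \ref{l:noise}, let $A'=\Pi(\theta A+\eta\hG)$. If \eqref{e:good} holds, then
\[
|A'|\le|A|+2\sqrt r,\qquad (A')^U\succeq\tfrac1{10}\,\varphi\big(\lambda I+\eta\Gamma(A^U)\big).
\]
\end{lem}

\begin{proof}
Let $Q=\Gamma^{1/2}+W$ and $R=\eta(N-WW^\top)$. By \eqref{e:dec} and \eqref{e:good},
\begin{equation}\label{e:square}
\eta\hG=\eta QQ^\top+R,\qquad Q=QP,\qquad |R|\le1/8 .
\end{equation}
So $B=\theta A+\eta\hG$ differs from $\theta A+R$ by a matrix of rank at most $r$. By Weyl's inequality, the $(i+r)$th largest eigenvalue of $B$ is at most the $i$th largest eigenvalue of $\theta A+R$. Thus $|A'|^2\le r+|\Pi(\theta A+R)|^2$. As $\Pi$ is $1$-Lipschitz and $|\Pi(\theta A)|\le|A|$, the first claim follows.

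By \eqref{e:square}, $B\succeq-I$. For $z\in U^\perp$, \eqref{e:dec} gives $z^\top Bz=z^\top(\theta A+\eta N)z\le2|z|^2$. So Lemma \ref{l:clip} applies. For $w\in U$, \eqref{e:dec} and \eqref{e:good} give
\[
w^\top Bw\ge\eta\big(\tfrac12w^\top\Gamma w-2|W^\top w|^2+w^\top Nw\big)\ge\tfrac12w^\top(\eta\Gamma-\lambda I)w .
\]
Given $u\in U$, take $w$ from Lemma \ref{l:clip}. Since $A'\succeq\lambda I$,
\[
|u-w|^2+w^\top(\lambda I+\eta\Gamma)w\le2\big(|u-w|^2+w^\top Bw\big)+2\lambda|u|^2\le10\,u^\top A'u .
\]
The second claim follows from \eqref{e:var}.
\end{proof}

\begin{lem}\label{l:det}
Define operators on $U$ by $K_0=\frac\lambda{20}I$ and $K_{t+1}=\frac1{10}\varphi(\lambda I+\eta\Gamma(K_t))$. Then $K_{T-1}\succeq I/20$.
\end{lem}

\begin{proof}
We have $K_1\succeq K_0$, and the recursion is monotone. So $(K_t)$ is nondecreasing, and it is bounded by $I/10$. Thus $\det K_t\le(2/\lambda)^r\det K_0$ for all $t$, and there is $t\le r\log_2(2/\lambda)\le T-2$ with $\det K_{t+1}\le2\det K_t$. The eigenvalues of $K_t^{-1/2}K_{t+1}K_t^{-1/2}$ are at least $1$ and their product is at most $2$. Hence $K_{t+1}\preceq2K_t$.

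Let $M=\lambda I+\eta\Gamma(K_t)$. It suffices to show that $M\succeq I$, since then $K_{T-1}\succeq K_{t+1}\succeq I/20$. We have $K_t\succeq\varphi(M)/20\succeq(M\wedge1)/40$, so by \eqref{e:mono},
\begin{equation}\label{e:fix}
M\succeq40^{1-D}\eta\,\Gamma(M\wedge1).
\end{equation}
We work in an orthonormal eigenbasis of $M$, with eigenvalues $x_1,\dots,x_r\ge\lambda$. Suppose that $J=\{l:x_l<1\}$ is not empty, and let $S\subsetneq U$ be spanned by the other eigenvectors. Fix $i\le D$. Divide the $l$th diagonal entry of \eqref{e:fix} by $x_l$, sum over $l\in J$, and drop some nonnegative terms. This gives
\[
r\ge40^{1-D}\eta\sum_{j=i}^D\ \sum_{\substack{l_1,\dots,l_i\in J\\ l_{i+1},\dots,l_j\notin J}}\frac{x_{l_2}\cdots x_{l_i}}{x_{l_1}}\int_\cI C_j(\alpha)_{l_1\dots l_j}^2\,d\alpha .
\]
If $i=1$, the ratio is $1/x_{l_1}\ge1$. If $i\ge2$, it is at least $\lambda^{i-2}x_{l_2}/x_{l_1}$. In that case the symmetry of $C_j$ lets us replace $x_{l_2}/x_{l_1}$ in the sum by $\frac12(x_{l_2}/x_{l_1}+x_{l_1}/x_{l_2})\ge1$. In both cases,
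\[
r\ge40^{1-D}\eta d\,\mu_i(S)/d^{\max(1,i/2)} .
\]
The best choice of $i$ gives $r\ge40^{1-D}\eta d/N_\star\ge40r$, by \eqref{e:eta}. This contradiction shows that $J$ is empty.
\end{proof}

We can now prove the theorem. We have $|A_0|=1$ and $A_0^U\succeq K_0$. Suppose that \eqref{e:good} held in the rounds before $t\le T-1$. By Lemma \ref{l:step} and monotonicity, $|A_t|\le1+2t\sqrt r\le2T^{3/2}$ and $A_t^U\succeq K_t$. The batches of round $t$ are independent of the past, so Lemma \ref{l:noise} applies conditionally. Therefore, with probability at least $1-\delta$, \eqref{e:good} holds in all $T$ rounds.

On this event, consider the last round. By Lemma \ref{l:det}, \eqref{e:mono} and \eqref{e:eta},
\[
\eta\Gamma(A_{T-1})\succeq gP,\qquad\text{where } g=20^{1-D}\eta\underline\mu\ge40 .
\]
In \eqref{e:square}, the matrix $\sqrt\eta\,Q$ thus has $r$ singular values at least $\sqrt g-8^{-1/2}$, and the others are zero. So $\eta\hG$ has $r$ eigenvalues at least $g/2$, and the others are at most $1/8$. Hence $\dim\hU=r$.

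A unit vector $v\in\hU$ can be written as $v=\eta\hG w$ with $|w|\le2/g$. Then $\eta|Q^\top w|^2=w^\top v-w^\top Rw\le4/g$. Since $(I-P)Q=(I-P)W$,
\[
|(I-P)v|\le\eta|W||Q^\top w|+|R||w|\le(2g)^{-1/2}+(4g)^{-1}\le g^{-1/2}.
\]
As $\hU$ and $U$ have the same dimension, $\|P_{\hU}-P\|^2\le1/g\le20^D\Lambda d/(m\underline\mu)$. \qed

\subsection{Proof of Theorem \ref{t:leap}}\label{p:leap}

(i) Suppose that $k(S)=\infty$ for some $S\subsetneq U$. By symmetry, $M_j(y)\in S^{\otimes j}$ for all $j$ and $y$. Fix $y$ and $w\in S'$, and consider the bounded function $g=\oF(y|\cdot+w)-\oF(y|\cdot)$ on $U$. By \eqref{e:shift}, $\E[g(P_UX+v)]=0$ for all $v\in U$. Wiener's theorem, applied to the density of $P_UX$, shows that $g=0$ almost everywhere. As $w$ is arbitrary, Fubini's theorem shows that $\oF(y|X)$ is almost surely a function of $P_SX$. This holds for every $y$, which contradicts minimality. So $k(S)<\infty$.

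The maps $M_j$ are right-continuous, and $b$ is a homeomorphism from $(0,1)$ onto $\R$. Hence, for each $S_0\subsetneq U$, we have $\mu_{k(S_0)}(S_0)>0$ for some $D$ and $\oa$. By continuity, $\mu_{k(S_0)}$ is bounded away from zero on a neighborhood of $S_0$ in its Grassmannian, and $k(\cdot)\le k(S_0)$ there. By compactness, finitely many such neighborhoods cover the proper subspaces of $U$. Thus $k_\star<\infty$. Since the $\mu_i$ are nondecreasing in $D$ and $\oa$, we also get $\inf_S\max_{i\le k_\star}\mu_i(S)>0$ for all large $D$ and $\oa$. This infimum does not depend on $d$, which gives the bound on $N_\star$. The sample size follows from Theorem \ref{t:main} with $T=\lceil r\log_2(8d)\rceil$.

(ii) Let $\psi_{i,S}=\E[P_{S'}^{\otimes i}h_i(X)\,|\,Y,P_SX]$. \citet{DLB} start from $S_0=\{0\}$. Given $S_l\ne U$, they take the least $i_l\ge1$ such that $\psi_{i_l,S_l}\ne0$, and they obtain $S_{l+1}$ by adding to $S_l$ the smallest subspace whose $i_l$th tensor power almost surely contains $\psi_{i_l,S_l}$. Their exponent is $\max_li_l$.

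By \eqref{e:herm}, $P_{S,i}M_j(y)$ is a positive multiple of
$\E[\ind_{Y>y}\,\psi_{i,S}\otimes P_S^{\otimes(j-i)}h_{j-i}(X)]$.
The products of the $\ind_{Y>y}$ with polynomials of $P_SX$ span a dense subspace of $L^2(\sigma(Y,P_SX))$. So a linear form annihilates $\psi_{i,S}$ almost surely if and only if, applied to the first $i$ indices, it annihilates all the $P_{S,i}M_j(y)$. In particular, $i_l=k(S_l)\le k_\star$.

Conversely, given $S\subsetneq U$, let $l$ be the last index with $S_l\subseteq S$. As $S_{l+1}\not\subseteq S$, some $P_{S_l,i_l}M_j(y)$ does not belong to $S^{\otimes j}$. We split each of its first $i_l$ indices along $S_l'=(S\cap S_l^\perp)\oplus S'$. This yields a nonzero component of $M_j(y)$ with between $1$ and $i_l$ indices in $S'$ and the others in $S$. Hence $k(S)\le i_l$. \qed

\subsection{Proof of Theorem \ref{t:head}}\label{p:head}

Let $p=1-\alpha$, $\eps'=\eps/3$ and $\delta'=\eps\delta/5$, and let $X$ be independent of the sample. We show that, outside five events of probability at most $\delta'$ each, both relative errors at $X$ are at most $\eps$. The theorem then follows from Markov's inequality.

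Let $\mathcal C(x)$ be the set of points whose projection on $\hU$ is in the same cube as that of $x$, and let $\oF_x(y)=\PP[Y>y\,|\,X\in\mathcal C(x)]$. By Assumption \ref{h:tail}(ii),
\begin{equation}\label{e:cell}
|\oF_x(y)-\oF(y|x)|\le e(x)\oF(y|x),\qquad e(x)=L\,\E\big[|P_U(X-x)|\,\big|\,X\in\mathcal C(x)\big].
\end{equation}
Write $P_U=P_UP_{\hU}+P_U(I-P_{\hU})$, where $|P_U(I-P_{\hU})|\le\sqrt r\Delta$. By Assumption \ref{h:tail}(i), $\E[e(X)]\le L(1+2\sqrt{rL})\Delta$. We choose $\Delta$ so that $\PP[e(X)>\eps']\le\delta'$.

Next, $\PP[|P_{\hU}X|^2>rL/\delta']\le\delta'$. The ball of squared radius $rL/\delta'$ meets at most $J$ cubes, with $J$ depending only on $(r,L,\delta',\Delta)$. Let $n_0$ be an integer. Among $X$ and the $n'$ sample points, at most $Jn_0$ lie in one of these cubes and share it with fewer than $n_0$ other points. By exchangeability, $X$ is such a point with probability at most $Jn_0/n'$. This is at most $\delta'$ if $n'\ge Jn_0/\delta'$.

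We now condition on $X=x$, with $e(x)\le\eps'$, and on the indices of the $n_x\ge n_0$ sample points in $\mathcal C(x)$. Their responses are i.i.d.\ with the continuous survival function $\oF_x$. Let $\widehat F$ be their empirical survival function.

\emph{VaR.} Choose $y_\pm$ with $\oF_x(y_\pm)=(1\pm\eps')p$. By Chebyshev's inequality, $\widehat F(y_+)>p\ge\widehat F(y_-)$ except with probability $2/(n_0p\eps'^2)$. In that case $y_+<\widehat q(x)\le y_-$. By \eqref{e:cell}, $|\oF(\widehat q(x)|x)/p-1|\le2\eps'/(1-\eps')\le\eps$.

\emph{ES.} Let $\chi(t)=(t/p)\wedge1$. As $q(x)>0$,
\[
s(x)=\int_0^\infty\chi(\oF(y|x))\,dy,\qquad \widehat s(x)=\int_0^\infty\chi(\widehat F(y))\,dy .
\]
By \eqref{e:cell}, $s_x=\int_0^\infty\chi(\oF_x)\,dy$ is within $\eps's(x)$ of $s(x)$. For each $y$,
\[
\E|\chi(\widehat F(y))-\chi(\oF_x(y))|\le\big(2\chi(\oF_x(y))/(n_0p)\big)^{1/2}.
\]
Indeed, $\E|\widehat F(y)-\oF_x(y)|\le(\oF_x(y)/n_0)^{1/2}$. If $\oF_x(y)\le2p$, we use that $\chi$ is $1/p$-Lipschitz. Otherwise, we bound the left-hand side by $\PP[\widehat F(y)<\oF_x(y)/2]$ and use Markov's inequality. We integrate in $y$, using $\oF_x\le2\oF(\cdot|x)$ and Assumption \ref{h:tail}(iii), to obtain
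\[
\E|\widehat s(x)-s_x|\le\frac2{\sqrt{n_0p}}\Big(1+\frac{2\sqrt L}{\nu-2}\Big)q(x).
\]
Recall that $q(x)\le s(x)$. If $n_0=\lceil C'/p\rceil$ with $C'=C'(L,\nu,\eps,\delta)$ large enough, then $|\widehat s(x)-s_x|>\eps's(x)$ has probability at most $\delta'$, and so has the exceptional event for the VaR. \qed

\subsection{Proof of Theorem \ref{t:single}}\label{p:single}

Let $w_u(x)=1+\zeta(u^\top x)\in[1/2,3/2]$, so that $\oF(y|x)=1\wedge(w_u(x)y^{-3})$ for $y>0$.

(i) Assumption \ref{h:tail} holds with $\nu=3$ and $L=1+2\max|\zeta'|$. Let $Z=u^\top X$. As $\E[Zw_u(X)]=0$ and $\zeta$ is supported in $[1,2]$, for $1\le y^3<1+\max\zeta$ we have
\[
u^\top M_1(y)=-y^{-3}\,\E\big[Z(1+\zeta(Z)-y^3)^+\big]<0 .
\]
This range of $y$ has positive length, because $\zeta(Z)$ is centered and nonzero. So $k_\star=1$, and we may take $D=1$.

We need two observations for the lower bounds. First, there is $\eps>0$ such that no $f$ is an $\eps$-accurate VaR for two vectors $u$ and $v$ with $|u^\top v|\le1/2$. Indeed, at a point $x$ where both relative errors are at most $\eps<1$, both $w_u(x)$ and $w_v(x)$ lie in $(1-\alpha)f(x)^3[1-\eps,1+\eps]$. Hence $|w_u(x)-w_v(x)|\le3\eps$. On the other hand, the density of $(u^\top X,v^\top X)$ is bounded below on $[1,2]\times[-1,0]$. So $\PP[|w_u(X)-w_v(X)|>1/4]\ge c_k$ for some $c_k>0$. Any $\eps<\min(1/12,c_k/2)$ will do.

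Second, let $\PP_u$ be the law of $(X,Y\vee a)$, and let $\PP_0$ be this law when $\zeta$ is replaced by $0$. As $a^3\ge2$, we have $\PP[Y>a|X]=\pi w_u(X)$. Given $X$ and $Y>a$, the ratio $Y/a$ has the law of $\xi$. Therefore
\[
\Theta_u:=\frac{d\PP_u}{d\PP_0}-1=\zeta(u^\top X)\,\frac{\ind_{Y>a}-\pi}{1-\pi},
\]
and \eqref{e:corr} gives
\begin{equation}\label{e:chi}
|\E_0[\Theta_u\Theta_v]|\le\frac\pi{4(1-\pi)}|u^\top v|^k\le\pi|u^\top v|^k .
\end{equation}

(ii) Let $u$ be uniform on $\cV_{1/2}$. By the first observation, the procedure identifies $u$ with probability at least $1/2$. By \eqref{e:chi}, the Kullback--Leibler divergence of $\PP_u$ from $\PP_0$ is at most $\pi$. Fano's inequality gives $1/2\le(n\pi+\log2)/\log\#\cV_{1/2}$. The claim follows, as $\log\#\cV_{1/2}\ge d/17$ for large $d$.

(iii) Let $\rho=d^{-1/2}\log d\le1/2$, and suppose that $4n\pi\le\rho^{-k}$. Consider a query with mean $p_u$ under $\PP_u$ and $p_0$ under $\PP_0$. Say that it reveals $u$ if $p_0$ is not an admissible answer under $\PP_u$. In that case,
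\[
p_0(1-p_0)\le p_u(1-p_u)+|p_u-p_0|\le2n(p_u-p_0)^2 .
\]
Suppose that the query reveals $J\ge1$ elements of $\cV_\rho$. Its variance under $\PP_0$ is at most $p_0(1-p_0)$, and $p_u-p_0$ is its covariance with $\Theta_u$. Summing over the revealed elements, the Cauchy--Schwarz inequality and \eqref{e:chi} give
\[
0<\Big(\sum_u|p_u-p_0|\Big)^2\le p_0(1-p_0)\,\pi(J+J^2\rho^k).
\]
Hence $J^2/(2n)\le\pi J+J^2/(4n)$, and so $J\le4n\pi\le\rho^{-k}$.

Let the oracle answer $p_0$ whenever this is admissible. Fix the internal randomness of the algorithm, and consider the run in which all answers are $p_0$, with at most $n_Q$ queries. This is the actual run for every $u$ that none of these queries reveals, and its output is accurate for at most one element of $\cV_\rho$. Averaging over $u$ and the internal randomness gives $n_Q\rho^{-k}+1\ge\frac12\lfloor\exp(\frac14\log^2d)\rfloor$. For $c<1/4$ and large $d$, this contradicts $n_Q\le\exp(c\log^2d)$. \qed

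\subsection{Proof of Theorem \ref{t:rare}}\label{p:rare}

The conditional survival function of $\widetilde Y$ is $w_u(x)y^{-3}$ for $y\ge a$. For $y<a$, it is
\[
\pi w_u(x)+(1-\pi w_u(x))\,\PP[\xi>y\,|\,\xi\le a]\ge\pi/2\ge2(1-\alpha).
\]

(i) It follows that $Y$ and $\widetilde Y$ have the same $\eps$-accurate VaRs. Samples of $(X,\widetilde Y)$ can be simulated from samples of $(X,Y\vee a)$, and queries can be transferred by conditional expectation. So Theorem \ref{t:single}(ii)--(iii) applies.

(ii) The same formulas give Assumption \ref{h:tail}, with the constants of Section \ref{p:single}. As $\E[w_u(X)]=1$, $\widetilde Y$ has the law of $\xi$, which gives Assumption \ref{h:base}. For $\alpha'\ge1-\pi$, we have $C_k(\alpha')=\E[w_u(X)h_k(X)]=\zeta_ku^{\otimes k}$. Thus $\mu_k(\{0\})\ge\zeta_k^2\pi/2$, and $\{0\}$ is the only proper subspace of $U$. \qed

\end{document}
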